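# Revealed Preference Cycles in Time-Consistent Mean-Variance Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-consistent mean-variance strategy is defined by a local condition rather than by maximising a functional of terminal wealth. We ask whether it nevertheless maximises a preference that does not depend on the market. Consider complete markets with continuous prices, horizon $T$ and market price of risk bounded by $\kappa$, and let $n\ge2$. If $\kappa^2T\le 2\sin^2(\pi/n)$, the choices in any $n$ such markets maximise one concave monetary utility. If $\kappa^2T>2\sin^2(\pi/n)$, there are $n$ such markets, driven by one Brownian motion, in which the choices form a strict revealed preference cycle. So no transitive preference that values cash explains all choices, however small $\kappa>0$ is. The myopic mean-variance strategy has the same thresholds. If only the terminal mean-variance tradeoff of the continuous markets is bounded, we find the thresholds up to a factor of two, and exactly for the time-consistent strategy when $n=2$. In discrete time, cycles of length two occur for arbitrarily small tradeoff.

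## 1 Introduction

The investor of Markowitz [12] ranks terminal wealths by mean and variance and buys the best one she can afford. Over several periods this ranking changes as information arrives, and she may want to abandon her initial plan. Following Strotz [19], Basak and Chabakauri [3] therefore replaced global optimality by a recursive condition. Czichowsky [7] extended this from Markovian models to semimartingales. He described the resulting *locally mean-variance efficient (LMVE)* strategy as the *myopically mean-variance efficient (MMVE)* strategy corrected by a hedge of the mean-variance tradeoff process $K$.

Neither strategy is defined as the maximiser of a preference over terminal wealth. We ask whether such a preference exists anyway. For one fixed market, time-consistent objectives that reproduce the equilibrium strategy are constructed in [3] and by Björk and Murgoci [4]. These objectives depend on the market, however, whereas a preference should explain the choices in different markets at once. The obstruction is a *revealed preference cycle*: a circular list of markets, in each of which the investor could have obtained the wealth she chooses in the next one plus a positive amount of cash.

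We work with complete markets, and put
$$k_n:=2\sin^2(\pi/n),\qquad n\ge 2 .$$
Our first main result concerns continuous prices with market price of risk bounded by $\kappa$. Any $n$ choices of the LMVE investor then maximise a common concave utility, provided that $\kappa^2T\le k_n$. Our second main result is that cycles of length $n$ exist as soon as $\kappa^2T>k_n$, even with one risky asset and a fixed initial capital. For $\kappa=0.4$, the least number of observations that can refute utility maximisation is thus eleven if $T=1$, three if $T=10$, and two if $T>12.5$. Both results also hold for the MMVE investor. By this measure, intertemporal hedging brings the investor no closer to having a preference.

In consumer theory it is known that sophisticated demand need not come from a utility function; see Blackorby et al. [5] and Selden and Wei [17]. Shafer [18] showed that the shortest cycle of a demand function can be arbitrarily long, and Jerison and Jerison [10, 11] related small cycles to the asymmetry of the Slutsky matrix. The angle $\pi/n$ appears in Asplund's characterisation [2] of $n$-cyclically monotone linear maps. Our construction of cycles applies this idea to a linearisation. The absence of cycles is a global statement about a nonlinear map on an infinite-dimensional space and needs a different argument. We combine a nonlinear version of the discrete Wirtinger inequality [9] with a time weighting in the spirit of Opial's inequality [14]. We know of no earlier result on the existence or length of such cycles for dynamic mean-variance strategies.

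Section 2 reduces the problem to the sign of certain cyclic sums. Section 3 gives a two-period example, and Section 4 contains the main results. Section 5 assumes only a bound on $K_T$ and also estimates how much a cycle can cost the investor.

## 2 Statement of the problem and preliminaries

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ with the usual conditions, $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Markets that are compared always live on the same filtered space. As in [7], the riskless asset has price 1 and the risky assets form a semimartingale $S\in\mathcal H^2(P)$. The strategies are the $S$-integrable $\vartheta$ with $\vartheta\cdot S\in\mathcal H^2(P)$, and we denote their set by $\Theta$. We assume the structure condition $S=S_0+M+\int d\langle M\rangle\lambda$ and write
$$N:=\lambda\cdot M,\qquad K:=\langle N\rangle,\qquad Z:=\mathcal E(-N).$$
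Throughout, a *market* is such an $S$ for which $K_T$ is bounded, $Z>0$, and every square-integrable martingale strongly orthogonal to $M$ is constant. The last condition is completeness.

The *market price of risk is bounded by $\kappa$* if $dK_t\le\kappa^2dt$. A *Brownian market* is $S=W+\int\lambda\,dt$, where $W$ is a real Brownian motion generating the filtration and $\lambda$ is bounded and predictable.

Fix a risk aversion $\gamma>0$. The LMVE investor optimises the conditional criterion $E[\,\cdot\,|\mathcal F_t]-\frac\gamma2\operatorname{Var}[\,\cdot\,|\mathcal F_t]$ of terminal wealth over her next position, taking her later positions as given. The MMVE investor applies the criterion to the next gain alone. The precise definitions are in [7, Definitions 3.1, 4.1 and 4.15]. We need only two known facts, both valid whenever $K_T$ is bounded.

**(F1)** $Z$ is a square-integrable martingale. Every $H\in L^2(P)$ has a unique Föllmer–Schweizer decomposition $H=H_0+\xi\cdot S_T+L_T$, with $H_0\in\mathbb R$, $\xi\in\Theta$, and $L$ a square-integrable martingale null at zero and strongly orthogonal to $M$. See [13] and [6, Proposition 3.7 and Theorem 5.5].

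**(F2)** The MMVE and LMVE strategies exist and are unique. They equal $\lambda/\gamma$ and $(\lambda-\widehat\xi)/\gamma$, respectively, where $K_T=\widehat K_0+\widehat\xi\cdot S_T+\widehat L_T$ is the decomposition in (F1). See [7, Lemma 3.4, Corollary 4.12 and Proposition 4.16].

We label the LMVE investor by $\sigma=-1$ and the MMVE investor by $\sigma=+1$, and set
$$R:=N_T\quad\text{if }\sigma=-1,\qquad R:=N_T+K_T\quad\text{if }\sigma=+1 .$$
Unless stated otherwise, $\sigma$ is fixed but arbitrary.

**Lemma 2.1.** *Let $dQ=Z_T\,dP$. The terminal wealths attainable from capital $x$ are the $Y\in L^2(P)$ with $E_Q[Y]=x$. The investor chooses*
$$X=x+\tfrac1\gamma\big(R-E_Q[R]\big).\tag{2.1}$$

*Proof.* For $\vartheta\in\Theta$, the product rule and the structure condition show that $Z(\vartheta\cdot S)$ is a local martingale. Both factors have square-integrable suprema, so $E_Q[\vartheta\cdot S_T]=0$. Conversely, completeness gives $L=0$ in (F1), and the first assertion follows.

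Next, $\lambda\cdot S_T=N_T+K_T$ and $\widehat\xi\cdot S_T=K_T-\widehat K_0$. By (F2), $\gamma X-R$ is therefore constant for both investors. The constant is fixed by $E_Q[X]=x$. ∎

**Definition 2.2.** A *preference* is a transitive relation $\succeq$ on $L^2(P)$ such that, for all $Y$ and all constants $c>0$, we have $Y+c\succeq Y$ but not $Y\succeq Y+c$. It *explains* the choice $X$ made in a market with capital $x$ if $X\succeq Y$ for all $Y$ attainable there from $x$. A *monetary utility* is a concave increasing $U:L^2(P)\to\mathbb R$ with $U(Y+c)=U(Y)+c$ for constants $c$. We identify it with the preference it induces.

Now take $n$ markets with capitals $x_j$ and choices $X^j$. Indices are read modulo $n$. Put
$$p_j:=x_j-E_{Q^j}[X^{j+1}].$$
In market $j$ the investor chooses $X^j$ although $X^{j+1}+p_j$ is attainable. We speak of a *strict cycle* if all $p_j$ are positive. The constants in (2.1) cancel around the cycle, so
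$$-\gamma\sum_{j=1}^np_j=C:=\sum_{j=1}^nE\big[Z^j_T\,(R^{j+1}-R^j)\big].\tag{2.2}$$
We call $C$ the *cycle sum*. It does not depend on the capitals. The next lemma is the classical argument of Afriat [1], Rockafellar [16] and Rochet [15].

**Lemma 2.3.** *Consider finitely many markets.*

1) *If every cyclic list of distinct members has a nonnegative cycle sum, then for any capitals one monetary utility explains all the choices.*
2) *If such a list has a negative cycle sum, then the choices form a strict cycle for suitable capitals. No preference explains a strict cycle.*

*Proof.* 1) Give the edge from $j$ to $l$ the weight $a_{jl}=E_{Q^j}[X^l-X^j]$. Every closed walk splits into simple cycles and so has nonnegative weight. Hence the least weight $u_l$ of a walk ending in $l$ is finite, and $u_l\le u_j+a_{jl}$. The monetary utility
$$U(Y):=\min_j\big(u_j+E_{Q^j}[Y-X^j]\big)$$
satisfies $U(X^l)=u_l$, and $U(Y)\le u_l$ whenever $E_{Q^l}[Y]=x_l$.

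2) Label the list by $1,\dots,n$. By (2.1), $p_j-(x_j-x_{j+1})$ does not depend on the capitals. We can therefore choose them so that each $p_j$ equals $-C/(\gamma n)>0$.

A preference explaining a strict cycle would satisfy $X^j\succeq X^{j+1}+p_j\succeq X^{j+1}$ for all $j$. Transitivity would give $X^1\succeq X^1+p_n$, which is impossible. ∎

A negative cycle sum is a money pump in the sense of [8]. Let the investor hold $X^1$ and offer her, at time zero, the markets $n,n-1,\dots,1$ in turn. In each she sells her current claim and reinvests the proceeds by her rule. She ends with $X^1-|C|/\gamma$.

## 3 Discrete time

Two periods and three states already show how cycles arise. The first period creates a difference in state prices, and the second period exploits it.

**Proposition 3.1.** *For every $k>0$ and each of the two investors, there are two markets with two periods and $K_T\le k$ in which the choices form a strict cycle for suitable capitals.*

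*Proof.* Let $G$ be an event of probability $\beta\in(0,1)$ which is revealed at time 1. At time 2 a variable $e$ is revealed, which vanishes off $G$ and equals $\pm1$ with equal probabilities on $G$. Put
$$M_1=\frac{1_G-\beta}{1-\beta},\qquad M_2-M_1=e .$$
For $z_j,r_j\in(0,1)$, define market $j$ by $\lambda^j_1=1-z_j$ and $\lambda^j_2=r_j$. It is complete and $Z^j>0$. Moreover,
$$Z^j_1=z_j\ \text{ on }G,\qquad Z^j_2=Z^j_1(1-r_je),\qquad K^j_2=\frac{(1-z_j)^2\beta}{1-\beta}+r_j^21_G .$$
Inserting this into $C=E[(Z^1_2-Z^2_2)(R^2-R^1)]$ gives
$$\frac C\beta=\frac{(z_1-z_2)^2}{1-\beta}+(r_2-r_1)\cdot\begin{cases}z_2r_2-z_1r_1,&\sigma=-1,\\ z_1r_2-z_2r_1,&\sigma=+1.\end{cases}$$
Take $(z_1,z_2)=(z,3z)$. Take $(r_1,r_2)=(r,r/2)$ if $\sigma=-1$, and $(r_1,r_2)=(r/2,r)$ if $\sigma=+1$. In both cases
$$\frac C\beta=\frac{4z^2}{1-\beta}-\frac{zr^2}4 .$$
Choose $\beta$ and $r$ with $\beta/(1-\beta)+r^2\le k$, and then $z<r^2(1-\beta)/16$. Now $C<0$, and Lemma 2.3 applies. ∎

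The example uses a jump that takes both densities close to zero while $K$ hardly grows. Without jumps the answer changes.

## 4 Continuous time

Let $N^1,\dots,N^n$ be continuous martingales, null at zero, with bounded brackets $K^j$. We define $Z^j$, $Q^j$, $R^j$ and $C$ as before, whether or not the $N^j$ come from markets. For $z\in(0,\infty)^n$ put
$$\Phi(z):=\sum_jz_j\log\frac{z_j}{z_{j+1}}=\sum_j\Big(z_j\log\frac{z_j}{z_{j+1}}-z_j+z_{j+1}\Big)\ge0,$$
and write $\Phi_t:=\Phi(Z^1_t,\dots,Z^n_t)$. By continuity,
$$R^j=-\log Z^j_T+\tfrac\sigma2K^j_T .\tag{4.1}$$
Therefore
$$C=\mathsf H+\sigma\mathsf D,\qquad \mathsf H:=E[\Phi_T],\qquad \mathsf D:=\frac12\sum_jE\big[Z^j_T(K^{j+1}_T-K^j_T)\big].\tag{4.2}$$
Here $\mathsf H$ is the sum of the relative entropies $H(Q^j|Q^{j+1})$. Our task is to compare $|\mathsf D|$ with $\mathsf H$, and we first express both as time integrals.

**Lemma 4.1.** *Let $\Gamma:=\frac12\sum_j\int Z^j\,d\langle N^{j+1}-N^j\rangle$. Then $(\Phi_t-\Gamma_t)$ is a square-integrable martingale null at zero, and*
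$$\mathsf H=E[\Gamma_T]=\frac12\sum_jE\big[Z^j_T\langle N^{j+1}-N^j\rangle_T\big],\qquad \mathsf D=\frac12\sum_jE\int_0^TZ^j\,d(K^{j+1}-K^j).$$

*Proof.* We have $\log(Z^j/Z^{j+1})=N^{j+1}-N^j+\frac12(K^{j+1}-K^j)$. By the product rule, the finite variation part of $Z^j\log(Z^j/Z^{j+1})$ has differential
$$Z^j\Big(\tfrac12dK^{j+1}-\tfrac12dK^j-d\langle N^j,N^{j+1}-N^j\rangle\Big)=\tfrac12Z^j\,d\langle N^{j+1}-N^j\rangle .$$
Since the brackets are bounded, $\sup_t|N^j_t|$ and $\sup_tZ^j_t$ have moments of all orders. So the local martingale part is a square-integrable martingale. The remaining identities follow from $E[Z^j_TV_T]=E\int_0^TZ^jdV$, which holds for bounded, continuous, adapted increasing $V$ null at zero. ∎

The integrands are compared by the following deterministic inequality.

**Lemma 4.2.** *For $z\in(0,\infty)^n$, $r\in[0,1]^n$ and $\varepsilon\in(0,1]$,*
$$\Big|\sum_jz_j(r_{j+1}^2-r_j^2)\Big|\le\varepsilon\sum_jz_j(r_{j+1}-r_j)^2+\frac{\Phi(z)}{\varepsilon k_n}.\tag{4.3}$$

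*Proof.* Define an increasing, concave $C^1$ function on $[0,\infty)$ by
$$\psi(u):=\begin{cases}u-1,&u\le1,\\ \sqrt{2u-1}-1,&u\ge1.\end{cases}$$
Both sides of (4.3) are homogeneous of degree one in $z$. After rescaling $z$, we may thus assume that $\sum_j\psi(z_j)=0$.

Put $w_j=|z_j-1|$ and $d_j=|r_{j+1}-r_j|$. The differences $r_{j+1}^2-r_j^2$ sum to zero, so we may replace $z_j$ by $z_j-1$ on the left of (4.3). Also $r_j+r_{j+1}\le2-d_j$. Hence
$$\Big|\sum_jz_j(r_{j+1}^2-r_j^2)\Big|-\varepsilon\sum_jz_jd_j^2\le\sum_j\big(2w_jd_j-(w_j+\varepsilon z_j)d_j^2\big)\le\frac1\varepsilon\sum_j\frac{w_j^2}{w_j+z_j},$$
where we maximised over $d_j$ and used $\varepsilon\le1$.

If $z_j\le1$, the $j$th term of the last sum equals $\psi(z_j)^2$. If $z_j\ge1$, put $s=\sqrt{2z_j-1}\ge1$. The term then equals $(s-1)^2(s+1)^2/(4s^2)$, which is at most $\psi(z_j)^2$. It therefore remains to show that
$$k_n\sum_j\psi(z_j)^2\le\Phi(z).\tag{4.4}$$

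Fix $a>0$ and consider, for $b>0$,
$$f(b):=2\big(a\log(a/b)-a+b\big)-\big(\psi(b)-\psi(a)\big)^2 .$$
Then $f(a)=0$, and for $b\ne a$
$$f'(b)=2(b-a)\Big(\frac1b-\psi'(b)\,\frac{\psi(b)-\psi(a)}{b-a}\Big).$$
By concavity, the difference quotient is at most $(\psi(b)-\psi(0))/b=(\psi(b)+1)/b$. Moreover, $\psi'(b)(\psi(b)+1)=\min(b,1)\le1$. So the expression in large parentheses is nonnegative, and $f\ge0$. Summing over the pairs $(a,b)=(z_j,z_{j+1})$ yields
$$\sum_j\big(\psi(z_{j+1})-\psi(z_j)\big)^2\le2\Phi(z).$$
The discrete Wirtinger inequality [9] states that $\sum_j(y_{j+1}-y_j)^2\ge4\sin^2(\pi/n)\sum_jy_j^2$ for real $n$-periodic sequences with sum zero. Applied to $y_j=\psi(z_j)$, it gives (4.4). ∎

We say that $N^1,\dots,N^n$, or the corresponding markets, *share a clock of length $k$* if there is a continuous, adapted increasing process $B$ with $B_0=0$ and $B_T\le k$ such that every $B-K^j$ is increasing. If the market prices of risk are bounded by $\kappa$, we can take $B_t=\kappa^2t$.

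**Proposition 4.3.** *If $N^1,\dots,N^n$ share a clock of length $k\le k_n$, then*
$$|\mathsf D|\le\sqrt{k/k_n}\;\mathsf H .$$
*In particular, $C\ge0$ for both investors.*

*Proof.* Write $dK^j=(r^j)^2dB$ with predictable $r^j$ taking values in $[0,1]$. The Kunita–Watanabe inequality gives
$$(r^{j+1}-r^j)^2\,dB\le d\langle N^{j+1}-N^j\rangle .$$
Put $\varepsilon_t:=\sqrt{B_t/k_n}\le1$. The set $\{t:B_t=0\}$ is $dB$-null, and $d\varepsilon=dB/(2k_n\varepsilon)$. Apply Lemma 4.2 with $z_j=Z^j_t$, $r_j=r^j_t$ and $\varepsilon=\varepsilon_t$, and integrate with respect to $\frac12dB$. By Lemma 4.1 and the product rule,
$$|\mathsf D|\le E\Big[\int_0^T\varepsilon_t\,d\Gamma_t+\int_0^T\Phi_t\,d\varepsilon_t\Big]=E[\varepsilon_T\Phi_T]\le\sqrt{k/k_n}\;\mathsf H .\qquad∎$$

To see that $k_n$ cannot be increased, we perturb a constant market price of risk. The perturbation is a first Fourier mode in $j$, and its size grows in time as the preceding proof suggests.

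**Proposition 4.4.** *Let $\kappa^2T>k_n$. For each of the two investors, there are $n$ Brownian markets with $|\lambda^j|\le\kappa$ and $C<0$.*

*Proof.* Choose $\ell\in(0,\kappa)$ with $\ell^2T>k_n$. Under the measure $Q^*$ with density process $Z^*=\mathcal E(-\ell W)$, the process $W^*_t=W_t+\ell t$ is a Brownian motion. For bounded predictable $\delta^1,\dots,\delta^n$ and $\eta>0$, set
$$\lambda^j:=\ell+\eta\delta^j,\qquad V^j:=\delta^j\cdot W^* .$$
Then $|\lambda^j|\le\kappa$ for small $\eta$, and $Z^j=Z^*\mathcal E(-\eta V^j)$. Lemma 4.1 gives
$$C=\frac12\sum_jE^*\!\int_0^T\mathcal E(-\eta V^j)\Big((\lambda^{j+1}-\lambda^j)^2+\sigma\big((\lambda^{j+1})^2-(\lambda^j)^2\big)\Big)dt .$$
As $\delta^j$ is bounded, $\mathcal E(-\eta V^j)_t=1-\eta V^j_t+O(\eta^2)$ in $L^2(Q^*)$, uniformly in $t$. The differences $(\lambda^{j+1})^2-(\lambda^j)^2$ sum to zero, and each equals $2\ell\eta(\delta^{j+1}-\delta^j)+O(\eta^2)$. Thus $C=\eta^2q(\delta)+O(\eta^3)$, where
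$$q(\delta):=\sum_jE^*\!\int_0^T\Big(\tfrac12(\delta^{j+1}-\delta^j)^2-\sigma\ell\,V^j(\delta^{j+1}-\delta^j)\Big)dt .$$
By Itô's isometry, $q$ is continuous on the predictable processes in $L^2(Q^*\otimes dt;\mathbb R^n)$. Bounded processes are dense there, so it suffices to find a square-integrable $\delta$ with $q(\delta)<0$.

Let $\zeta=e^{2\pi i/n}$ and $\alpha=\sigma|\zeta-1|/(\zeta-1)$. Then $|\alpha|=1$ and $|\zeta-1|^2=2k_n$. Fix $t_0\in(0,T)$, and define complex processes $h$ and $V=h\cdot W^*$ by
$$h_t=t_0^{-1/4}\quad(t\le t_0),\qquad h_t=\frac{\alpha V_t}{\sqrt{2t}}\quad(t>t_0).$$
On $[t_0,T]$ this is a linear equation with bounded coefficient. The function $m(t)=E^*|V_t|^2$ satisfies $m(t_0)=\sqrt{t_0}$ and $m'(t)=m(t)/(2t)$ for $t>t_0$. Hence $m(t)=\sqrt t$ on $[t_0,T]$.

Take $\delta^j=\operatorname{Re}(\zeta^jh)$. We use the identity
$$\sum_j\operatorname{Re}(\zeta^ja)\operatorname{Re}(\zeta^jb)=c_n\operatorname{Re}(\bar ab).$$
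For $n\ge3$ it holds for all complex $a,b$ with $c_n=n/2$. For $n=2$ it holds for real $a,b$ with $c_2=2$, and in that case $\zeta$, $\alpha$ and $h$ are real. We obtain
$$q(\delta)=c_n\,E^*\!\int_0^T\Big(k_n|h|^2-\sigma\ell\operatorname{Re}\big(\bar V(\zeta-1)h\big)\Big)dt .$$
Here $E^*\int_0^T|h|^2dt=m(T)=\sqrt T$. The expectation of $\sigma\operatorname{Re}(\bar V_t(\zeta-1)h_t)$ is zero for $t\le t_0$. For $t>t_0$ it equals $|\zeta-1|\,m(t)/\sqrt{2t}=\sqrt{k_n}$. Therefore
$$q(\delta)=c_n\sqrt{k_n}\,\Big(\sqrt{k_nT}-\ell(T-t_0)\Big),$$
which is negative for small $t_0$ because $\ell^2T>k_n$. ∎

The two propositions lead to our main theorem.

**Theorem 4.5.** *Let $n\ge2$. The following holds for the LMVE investor and for the MMVE investor.*

1) *Suppose that $n$ complete continuous markets share a clock of length $2\sin^2(\pi/n)$. Then, for any initial capitals, one monetary utility explains all $n$ choices. This applies in particular if the market prices of risk are bounded by $\kappa$ and $\kappa^2T\le2\sin^2(\pi/n)$.*
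2) *Suppose that $\kappa^2T>2\sin^2(\pi/n)$. Then there are $n$ Brownian markets with $|\lambda^j|\le\kappa$ and a constant $p>0$ with the following property. For any common initial capital, the wealth $X^{j+1}+p$ is attainable in market $j$ for every $j$. Consequently no preference explains these $n$ choices.*

*Proof.* 1) We have $k_n\le k_m$ for $2\le m\le n$. By Proposition 4.3, all cycles of length at most $n$ have nonnegative sum, so Lemma 2.3 applies.

2) Choose $s>0$ with $\kappa^2(T-s)>k_n$. Apply Proposition 4.4 to the Brownian motion $(W_{s+t}-W_s)_{0\le t\le T-s}$ in its own filtration. This gives processes $\lambda^1,\dots,\lambda^n$, independent of $\mathcal F_s$, with cycle sum $C<0$. Let $J$ be a function of $W_s$ that is uniformly distributed on $\{1,\dots,n\}$. Consider the Brownian markets given by
$$\widetilde\lambda^j_t:=1_{\{t>s\}}\,\lambda^{j+J}_{t-s}.$$
Conditioning on $J$ shows that their cycle sum is again $C$. Moreover, the joint law of the pairs $(\widetilde Z^j_T,\widetilde R^j)$ is invariant under cyclic shifts of $j$. With a common capital, the numbers $p_j$ are therefore all equal. By (2.2) their value is $p=-C/(\gamma n)>0$, and Lemmas 2.1 and 2.3 finish the proof. ∎

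Since $k_n$ decreases to zero, we obtain the answer to the question in the introduction.

**Corollary 4.6.** *Let $\kappa,T>0$ and $k=\kappa^2T$. For neither investor is there a preference that explains her choices in all Brownian markets with $|\lambda|\le\kappa$. The smallest number of such choices that no preference explains is $2$ if $k>2$, and*
$$\bigg\lfloor\frac{\pi}{\arcsin\sqrt{k/2}}\bigg\rfloor+1\qquad\text{if }k\le2 .$$

**Remark 4.7.**

**1)** By (4.1), the average of the LMVE and MMVE wealths in a continuous market is $-\frac1\gamma\log Z_T$ plus a constant. This is the optimal wealth for the expected utility $E[-e^{-\gamma Y}]$. So an investor who adopts half of the intertemporal hedge in (F2) has one preference for all continuous markets. The LMVE and MMVE investors deviate from her by opposite amounts. The deviations vanish when $K_T$ is deterministic, so cycles cannot be seen in Black–Scholes models.

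**2)** Suppose that all martingales are continuous, and drop completeness. By (F2), the LMVE gain is $(\widehat K_0+\lambda\cdot M_T+\widehat L_T)/\gamma$. Replace $N$ by $\lambda\cdot M+\widehat L$, whose bracket is $K+\langle\widehat L\rangle$. If this bracket is bounded, all gains still have $Q$-expectation zero and (2.1) still holds. Part 1) of Lemma 2.3 uses nothing more. For the LMVE investor, part 1) of Theorem 4.5 therefore extends to incomplete markets, provided that the clock condition is imposed on the processes $K^j+\langle\widehat L^j\rangle$.

## 5 Bounded terminal tradeoff

A bound on each $K^j_T$ is weaker than a shared clock, since the tradeoffs may grow at different times. The next result shows that this changes the thresholds by at most a factor of two.

**Theorem 5.1.** *Consider complete continuous markets with $K_T\le k$, and let $n\ge2$.*

1) *If $k\le\sin^2(\pi/n)$, any $n$ choices of either investor are explained by one monetary utility.*
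2) *If $k\le2$, any two choices of the LMVE investor are explained by one monetary utility.*

*The conclusion of 1) fails in general for $k>2\sin^2(\pi/n)$, and that of 2) for $k>2$.*

*Proof.* The last assertion follows from Theorem 4.5. For the others, by Lemma 2.3 we need only show that the cycle sums are nonnegative.

1) As $k_n$ is decreasing, it suffices to treat cycles of length $n$ with $k=k_n/2$. Apply Lemma 4.2 with $z_j=Z^j_T$, $r_j=(K^j_T/k)^{1/2}$ and $\varepsilon=\frac12$. The Kunita–Watanabe inequality gives $k(r_{j+1}-r_j)^2\le\langle N^{j+1}-N^j\rangle_T$. Multiplying (4.3) by $k/2$ and using Lemma 4.1, we get
$$|\mathsf D|\le\frac14\sum_jE\big[Z^j_T\langle N^{j+1}-N^j\rangle_T\big]+\frac12E[\Phi_T]=\mathsf H .$$

2) Call the two martingales $N^0$ and $N^1$, and suppose first that $k<2$. Put $\Delta=N^1-N^0$, $N^s=N^0+s\Delta$ and $Z^s=\mathcal E(-N^s)$. Then $\langle N^s\rangle_T\le k$ for $s\in[0,1]$, and $\langle\Delta\rangle_T\le4k$. For $h>0$, the process
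$$B=(1+h)\langle N^s\rangle+(h+h^2)\langle\Delta\rangle$$
is a clock for $N^s$ and $N^{s+h}$, because $B-\langle N^{s+h}\rangle=h\langle N^s-\Delta\rangle$. Its length is at most $k(1+5h+4h^2)$.

Choose $h=1/m$ so small that this bound is at most $k_2=2$. Proposition 4.3 with $\sigma=-1$ gives $E[(Z^s_T-Z^{s+h}_T)\Delta_T]\ge0$. Summing over $s=0,h,\dots,1-h$ yields
$$C=E\big[(Z^0_T-Z^1_T)(N^1_T-N^0_T)\big]\ge0 .$$
For $k=2$, apply this to $\rho N^0$ and $\rho N^1$ and let $\rho\uparrow1$, using dominated convergence. ∎

Part 2) can be stated without reference to finance. For continuous martingales $N,N'$ null at zero,
$$\langle N\rangle_T\le2,\quad\langle N'\rangle_T\le2\qquad\Longrightarrow\qquad E\big[(\mathcal E(N)_T-\mathcal E(N')_T)(N_T-N'_T)\big]\ge0,$$
and the constant 2 is best possible. In the remaining cases of Theorem 5.1, we do not know whether the factor of two can be removed.

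The cycles in Proposition 4.4 are small perturbations, so they say little about how much the investor can lose. Let $\Pi(k)$ be the supremum of the average loss per trade, $-C/(\gamma n)$, over all filtered spaces, all $n$ and all lists of $n$ continuous markets with $K^j_T\le k$.

**Proposition 5.2.** *For both investors and $0<k\le1$,*
$$\frac{k^2}{1000\,\gamma}\le\Pi(k)\le\frac{k^2}{32\,\gamma}.$$
*The upper bound holds for all $k>0$.*

*Proof.* Let $v_j=\sup_{G\in\mathcal F}|Q^j(G)-Q^{j+1}(G)|$. Shifting an index in (4.2) gives
$$|\mathsf D|=\frac12\Big|\sum_j\big(E_{Q^j}[K^{j+1}_T]-E_{Q^{j+1}}[K^{j+1}_T]\big)\Big|\le\frac k2\sum_jv_j .$$
Pinsker's inequality states that $H(Q^j|Q^{j+1})\ge2v_j^2$. Hence $C\ge\sum_j(2v_j^2-kv_j/2)\ge-nk^2/32$.

For the lower bound, put $\kappa=\sqrt{k/T}$, $n=\lceil80/\sqrt k\,\rceil$, $\theta_j=2\pi j/n$ and $e=\operatorname{sign}W_{T/2}$. Consider the Brownian markets with
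$$\lambda^j=\kappa\cos\theta_j\ \text{ on }[0,T/2],\qquad\lambda^j=\tfrac\kappa2(1+\sigma e\sin\theta_j)\ \text{ on }(T/2,T].$$
The brackets $\langle N^{j+1}-N^j\rangle_T$ are deterministic, and Lemma 4.1 gives
$$\mathsf H=\tfrac58\,kn\sin^2(\pi/n)\le6.2\,k/n\le0.0775\,k^{3/2}.$$

Up to a deterministic term, $K^j_T$ equals $\frac k4\sigma e\sin\theta_j$. By Girsanov's theorem, $E_{Q^j}[e]=-g(\cos\theta_j)$, where
$$g(u)=\frac2{\sqrt{2\pi}}\int_0^{u\sqrt{k/2}}\exp(-y^2/2)\,dy .$$
For $|u|\le1$ and $k\le1$ we have $ug(u)\ge\exp(-1/4)\sqrt{k/\pi}\,u^2\ge0.43\sqrt k\,u^2$. By symmetry, $\sum_jg(\cos\theta_j)\sin\theta_j=0$. Using also $\sum_j\cos^2\theta_j=n/2$ and $n\sin(2\pi/n)\ge6$, we obtain
$$\begin{aligned}\sigma\mathsf D&=-\frac k8\sum_jg(\cos\theta_j)(\sin\theta_{j+1}-\sin\theta_j)\\&=-\frac k8\sin\frac{2\pi}n\sum_jg(\cos\theta_j)\cos\theta_j\le-0.16\,k^{3/2}.\end{aligned}$$
Since $n\le81/\sqrt k$, it follows that $-C/n\ge0.0825\,k^2/81\ge k^2/1000$. ∎

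## References

[1] S. N. Afriat. The construction of utility functions from expenditure data. *Internat. Econom. Rev.* 8 (1967), 67–77.

[2] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, Part 1 (1970), 1–9.

[3] S. Basak and G. Chabakauri. Dynamic mean-variance asset allocation. *Rev. Financ. Stud.* 23 (2010), 2970–3016.

[4] T. Björk and A. Murgoci. A theory of Markovian time-inconsistent stochastic control in discrete time. *Finance Stoch.* 18 (2014), 545–592.

[5] C. Blackorby, D. Nissen, D. Primont and R. R. Russell. Consistent intertemporal decision making. *Rev. Econom. Stud.* 40 (1973), 239–248.

[6] T. Choulli, L. Krawczyk and C. Stricker. $\mathcal E$-martingales and their applications in mathematical finance. *Ann. Probab.* 26 (1998), 853–876.

[7] C. Czichowsky. Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance Stoch.* 17 (2013), 227–271. Numbering as in arXiv:1205.4748.

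[8] F. Echenique, S. Lee and M. Shum. The money pump as a measure of revealed preference violations. *J. Polit. Econ.* 119 (2011), 1201–1223.

[9] K. Fan, O. Taussky and J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.* 59 (1955), 73–90.

[10] D. Jerison and M. Jerison. Approximately rational consumer demand and Ville cycles. *J. Econom. Theory* 56 (1992), 100–120.

[11] D. Jerison and M. Jerison. A discrete characterization of Slutsky symmetry. *Econom. Theory* 8 (1996), 229–237.

[12] H. Markowitz. Portfolio selection. *J. Finance* 7 (1952), 77–91.

[13] P. Monat and C. Stricker. Föllmer–Schweizer decomposition and mean-variance hedging for general claims. *Ann. Probab.* 23 (1995), 605–628.

[14] Z. Opial. Sur une inégalité. *Ann. Polon. Math.* 8 (1960), 29–32.

[15] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* 16 (1987), 191–200.

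[16] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17 (1966), 497–510.

[17] L. Selden and X. Wei. Changing tastes and effective consistency. *Econom. J.* 126 (2016), 1912–1946.

[18] W. Shafer. Revealed preference cycles and the Slutsky matrix. *J. Econom. Theory* 16 (1977), 293–309.

[19] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econom. Stud.* 23 (1955–56), 165–180.
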